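\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Overfitting in Deep Cox Models Is Benign If and Only If\\ Censoring Is Independent of the Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-parametrized models can interpolate noisy data and still predict optimally, a phenomenon known as \textit{benign overfitting}. For deep survival models, interpolation is known to be possible, but its effect on generalization has been studied only by simulation. We determine this effect for DeepSurv. We consider ReLU networks of any depth, with all layers fitted to global optimality, in the regime of many weak covariates where overfitting is benign for regression. We identify the limit of the fitted score at every fixed level of overfitting and at maximum-margin interpolation, and we prove a dichotomy. If censoring is independent of the covariates, the network ranks new subjects optimally under every proportional hazards model. For \textit{every} other censoring law, there is a correctly specified model under which it reverses almost all pairs of subjects with different risks. At interpolation the limit is explicit, and the follow-up times alone can produce any prescribed ranking, however large the true hazard ratios are. Overfitting therefore removes the robustness of the partial likelihood to covariate-dependent censoring.
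\end{abstract}

\section{Introduction}

The partial likelihood of \citet{cox} owes much of its success to the fact that censoring need not be modeled. Follow-up may differ between hospitals, treatment arms or birth cohorts, provided that event and censoring times are independent given the covariates. DeepSurv \citep{katzman} keeps this likelihood and replaces the linear predictor by a neural network. Such networks are often large enough to drive the training loss to its infimum. In regression and classification, doing so can be harmless \citep{belkin,bartlett}.

\citet{liu} brought this issue to survival analysis and divided it into three questions: whether interpolation exists, whether the test loss descends again after it, and how the over-parametrized fit compares with the classical sweet spot. They showed that DeepSurv interpolates only as its weights diverge. In their simulations its test loss settled on a high plateau, and they warned against treating over-parametrization as benign. They left the theory of the last two questions open.

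Survival data make the third question unusual. The partial likelihood couples subjects through risk sets, so no subject has a target value to be matched. Interpolation instead means reproducing the observed order of all events. Moreover, the classical fit is protected from censoring by a martingale identity, which requires each subject's score to be fixed before its outcome is seen. A network that memorizes outcomes violates this requirement.

We answer the third question for DeepSurv in the standard regime of benign overfitting. A parameter $a\in(0,\infty]$ measures the level of overfitting. The limit $a\downarrow0$ is the classical fit, and $a=\infty$ is the maximum-margin interpolator. Our main result, Theorem~\ref{thm:main}, is that at every level $a$, the fitted ranking is consistent for all proportional hazards models if and only if censoring is independent of the covariates. When this condition fails, the proportion of reversed pairs can be arbitrarily close to one, although the same network recovers the correct ranking from the same data as $a\downarrow0$.

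The failure occurs in ordinary settings. Consider a balanced trial with exponential event times, in which $20\%$ of controls have an event and treated patients are followed for half as long as controls. The interpolating network ranks treated patients as the higher-risk group, however effective the treatment is (Section~\ref{sec:example}). All proofs are in Appendix~\ref{app}.

\section{Background and related work}

\subsection{Existing results for regression and classification}

\citet{bartlett} showed that minimum-norm linear regression overfits benignly when many low-variance directions absorb the noise. We use the ``junk features'' form of this regime \citep{zhou20}. The closest work to ours is \citet{shamir}. He showed in such a model that the maximum-margin linear classifier implicitly minimizes a squared hinge loss, and that linear interpolators can be inconsistent for regression problems other than well-specified least squares. \citet{zhou22} described overfitted generalized linear models through Moreau envelopes. We borrow from these papers the idea that memorization replaces the training loss by a different population loss. They treat linear predictors and losses that are sums over observations. Benign overfitting has also been established for two-layer classifiers \citep{frei,kornowski}.

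\subsection{Existing results for survival models}

Consistency and inference for deep Cox models have been obtained for bounded network classes that do not interpolate \citep{zhong,ghosal}. For linear Cox regression in proportional dimension, \citet{zhang} study the maximum partial likelihood estimator and its existence, and \citet{massa} study regularized estimators. \citet{elgui} examine which population losses are consistent for the concordance index.

It is classical that the limit of a \textit{misspecified} Cox fit depends on censoring \citep{struthers}. In this paper the model is correctly specified. \citet{xu} show empirically that survival models can learn the length of follow-up in place of risk. In their scenario with conditionally independent censoring and no signal, the Cox model is not misled. Our results show that an overfitted one is. We know of no earlier theorem that establishes or rules out benign overfitting for the partial likelihood.

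\section{Overfitting level and benign overfitting}

We observe independent copies $\cD=\{(X_i,Y_i,\delta_i)\}_{i=1}^n$ of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=\one\{T\le C\}$. The covariate $X=(U,W)$ consists of a part $U$ of fixed dimension and a high-dimensional uninformative part $W$. The network is not told which coordinates are which.

\begin{assumption}[Survival model]\label{as:surv}
The law of $(U,T,C)$ does not depend on $n$, and $\|U\|\le1$. Given $U$, the times $T$ and $C$ are independent, and
\[
P(T>t\mid U)=\exp\{-\Lambda_0(t)e^{\eta(U)}\}.
\]
Here $\eta$ is bounded and measurable, and $\Lambda_0$ is an increasing bijection of $[0,\infty)$. For some $\tau<\infty$ we have $0<C\le\tau$, and $P(C=\tau\mid U)$ is bounded away from zero.
\end{assumption}

We call the law of $(U,C)$ the \textit{design} and $(\Lambda_0,\eta)$ the \textit{hazard}. The assumption provides $c_1>0$ with
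\begin{equation}\label{eq:c1}
P(\delta=1\mid U)\ge c_1,\qquad P(\delta=0,\,Y=\tau\mid U)\ge c_1 .
\end{equation}

\begin{assumption}[Many weak covariates]\label{as:weak}
The vector $W\in\R^{p_n}$ is independent of $(U,T,C)$. Let $\Gamma=(W_i^\top W_j)_{i,j\le n}$. There are numbers $\lambda_n\to\infty$ with $\lambda_n/n\to0$ such that, in operator norm,
\[
\|\Gamma/\lambda_n-I\|\xrightarrow{P}0,\qquad n\|\E WW^\top\|/\lambda_n\to0 .
\]
\end{assumption}

For $W\sim\mathcal N(0,\Sigma)$, this holds with $\lambda_n=\operatorname{tr}\Sigma$ when $1\ll\operatorname{tr}\Sigma\ll n\ll\operatorname{tr}\Sigma/\|\Sigma\|$. An example is $n^2$ independent covariates of variance $n^{-3/2}$. Both assumptions are in force throughout.

Fix a depth $L\ge2$ and let $\sigma(y)=y_+$. The networks are
\[
z_\theta(x)=A_L\,\sigma\big(A_{L-1}\cdots\sigma(A_1(x,1))\big),
\]
where $(x,1)$ is the input with a constant appended. All hidden widths tend to infinity with $n$, at arbitrary rates. With risk sets $\cR_i=\{j:Y_j\ge Y_i\}$, define the loss, the margin and the size by
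\begin{gather*}
\cL(z)=\sum_{i:\delta_i=1}\Big[\log\sum_{j\in\cR_i}e^{z(X_j)}-z(X_i)\Big],\\
\gamma(\theta)=\min_{i:\delta_i=1}\ \min_{j\in\cR_i\setminus\{i\}}\{z_\theta(X_i)-z_\theta(X_j)\},\qquad
M(\theta)=\Big(\frac1L\sum_{l=1}^L\|A_l\|_F^2\Big)^{L/2}.
\end{gather*}
The size $M$ is a monotone function of the usual weight norm, chosen to scale like the output.

\begin{definition}[Overfitting level]
For $0<a<\infty$, the fit $\hat z_a$ is any global minimizer of
\[
\cL(z_\theta)+\frac{\lambda_n}{2a}M(\theta)^2 .
\]
The fit $\hat z_\infty$ is any network attaining $\gamma^*=\max_{\theta\ne0}\gamma(\theta)/M(\theta)$. For $B\ge1$, a \textit{$B$-approximate interpolator} is a network with $\gamma(\theta)/M(\theta)\ge\gamma^*/B>0$.
\end{definition}

For finite $a$, the fit minimizes the loss among networks of no larger weight norm, so it lies on the usual regularization path. We show below that $\gamma^*>0$ with probability tending to one. Since
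\begin{equation}\label{eq:margin}
\log(1+e^{-\gamma(\theta)})\le\cL(z_\theta)\le n^2e^{-\gamma(\theta)},
\end{equation}
large multiples of $\hat z_\infty$ then drive the loss to zero, which is interpolation in the sense of \citet{liu}. Maximum margin is the natural endpoint of the path as the penalty vanishes \citep{rosset,wei}.

The scale of an interpolator diverges, so we judge a score by the ranking it induces. Unindexed variables and their primed copies refer to two independent new subjects.

\begin{definition}[Benign overfitting]
Suppose $\eta(U)$ is not almost surely constant. The \textit{discordance} of a fitted score $z$ is
\[
D(z)=\E\big[\one\{z(X)<z(X')\}+\tfrac12\one\{z(X)=z(X')\}\ \big|\ \eta(U)>\eta(U'),\ \cD\big].
\]
Overfitting at level $a$ is \textit{benign} if $D(\hat z_a)\to0$ in probability.
\end{definition}

A constant score has $D=1/2$, and the reversed score $-\eta$ has $D=1$. The concordance index for the event times is maximized by $\eta$, and a reversed pair costs $\tanh(|\eta(U)-\eta(U')|/2)$. Hence overfitting is benign exactly when this index converges to its optimal value.

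\section{Theoretical analysis}

We state the main theorem first, and then identify the limits of $\hat z_a$ on which it rests.

\subsection{The censoring dichotomy}

\begin{theorem}[Characterization of benign overfitting]\label{thm:main}
Fix a depth $L\ge2$ and a design, and consider hazards with nonconstant $\eta$.
\begin{itemize}
\item[(i)] If $C$ is independent of $U$, then $D(\hat z_a)\xrightarrow{P}0$ for every $a\in(0,\infty]$ and every hazard.
\item[(ii)] If $C$ is not independent of $U$, then for every $a\in(0,\infty]$ and $\eps>0$ there is a hazard for which $P\{D(\hat z_a)\ge1-\eps\}\to1$.
\item[(iii)] In either case, for every hazard and $\eps>0$, we have $P\{D(\hat z_a)\le\eps\}\to1$ for all sufficiently small $a>0$.
\end{itemize}
\end{theorem}

The hazard in (ii) does not depend on $n$. By (iii), the failure is caused by overfitting: the data identify the ranking, and the architecture can learn it.

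The first ingredient is the price of memorization. Write $b_\theta(u)=z_\theta(u,0)$. The next lemma says that, at any depth, a fixed function of $U$ is asymptotically free, while subject-specific corrections $r\in\R^n$ cost $M^2\approx\|r\|^2/\lambda_n$.

\begin{lemma}[Memorization budget]\label{lem:budget}\leavevmode
\begin{itemize}
\item[(a)] For every $\theta$, we have $|b_\theta(U)|\le\sqrt2M(\theta)$ and
\[
\sum_i\{z_\theta(X_i)-b_\theta(U_i)\}^2\le\|\Gamma\|M(\theta)^2,\qquad
\E\{z_\theta(X)-b_\theta(U)\}^2\le\|\E WW^\top\|M(\theta)^2 .
\]
\item[(b)] Let $f$ be bounded and measurable, and let $r_1,\dots,r_n$ be random variables bounded by a fixed constant. With probability tending to one, there is a $\theta$ such that $z_\theta(X_i)-f(U_i)-r_i$ does not depend on $i$ and $\lambda_nM(\theta)^2\le\|r\|^2+o_P(n)$.
\item[(c)] If $m$ is a bounded function of $(U,Y,\delta)$ with $\E[m\mid U]=0$, then
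\[
\sup_{M(\theta)\le1}\Big|\sum_im_ib_\theta(U_i)\Big|=O_P(\sqrt n).
\]
\item[(d)] Fix $K>0$ and put $M_n=K\sqrt{n/\lambda_n}$. Let $\mathcal H_n$ consist of all functions $b_\theta+t$ and $\varphi\circ b_\theta$, where $M(\theta)\le M_n$, $|t|\le3M_n$, and $\varphi:\R\to[0,1]$ is monotone and $1$-Lipschitz. If $\ell(y;U,Y,\delta)$ is bounded and uniformly Lipschitz in $y$, then
\[
\sup_{h\in\mathcal H_n}\Big|\frac1n\sum_i\ell(h(U_i);U_i,Y_i,\delta_i)-\E\,\ell(h(U);U,Y,\delta)\Big|\xrightarrow{P}0 .
\]
\end{itemize}
\end{lemma}

\subsection{Before interpolation}

For $0\le a<\infty$, consider the following equations in a bounded function $f$, a cumulative hazard $\Lambda$ on $[0,\tau]$, and a bounded residual $m=m(U,Y,\delta)$:
\begin{equation}\label{eq:system}
\begin{gathered}
m=\delta-\Lambda(Y)e^{f(U)+am},\qquad \E[m\mid U]=0,\\
\Lambda(t)=\E\Big[\frac{\delta\,\one\{Y\le t\}}{S(Y)}\Big],\qquad S(t)=\E\big[e^{f(U)+am}\one\{Y\ge t\}\big].
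\end{gathered}
\end{equation}
At $a=0$ these are the Cox score and Breslow equations, and $m$ is the martingale residual. For $a>0$, each subject's own residual enters its score. The term $am$ has the form of a fitted individual frailty in a penalized partial likelihood \citep{ripatti}.

\begin{lemma}[Population solution]\label{lem:pop}
System \eqref{eq:system} has a solution, which is unique up to replacing $(f,\Lambda)$ by $(f+c,e^{-c}\Lambda)$. Let $f_a$ denote the solution with $\Lambda(\tau)=1$. Then $f_0-\eta$ is constant. If $a_j\to a<\infty$ and $\eta_j\to\eta$ uniformly, with $\Lambda_0$ and the design fixed, then the corresponding solutions converge pointwise to $f_a$.
\end{lemma}

\begin{theorem}[Limit before interpolation]\label{thm:finite}
Let $0<a<\infty$. There are data-dependent constants $\hat c$ such that
\[
\E\big[\min\{|\hat z_a(X)-f_a(U)-\hat c|,1\}\mid\cD\big]\xrightarrow{P}0 .
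\]
Moreover, $\cL(\hat z_a)\le\cL(\eta)-na\,\E m^2+o_P(n)$, where $\E m^2>0$.
\end{theorem}

Thus every $a>0$ overfits: the training loss per subject stays below that of the true model by a fixed amount.

\subsection{At interpolation}

Let $N=\sum_i\delta_i$. We place a fitted score $z$ on the scale of the training events through
\[
\hat q(x)=\frac1N\#\{i:\delta_i=1,\ z(X_i)\ge z(x)\}.
\]
A small value of $\hat q$ means a high predicted risk. In the population, set
\[
F(t)=P(Y\le t\mid\delta=1),\qquad V=F(Y),\qquad \rho_\delta(y)=\delta y+(1-\delta)y_+ .
\]
Let $q(U)\in[0,1]$ be the unique root of
\begin{equation}\label{eq:q}
\E\big[\rho_\delta(V-q(U))\mid U\big]=0 .
\end{equation}
Equivalently, $q$ minimizes $Q(h)=\E\rho_\delta(V-h(U))^2$. This is the one-sided squared loss of survival support vector regression \citep{polsterl}, applied to ranks of event times. We put $f_\infty=-q$.

\begin{theorem}[Limit at interpolation]\label{thm:interp}
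We have $P(\gamma^*>0)\to1$. Every sequence of $B$-approximate interpolators satisfies
\begin{align}
\E\big[\rho_\delta(V-\hat q(X))^2\mid\cD\big]&\le B^2Q(q)+o_P(1),\label{eq:B1}\\
c_1\,\E\big[\{\hat q(X)-q(U)\}^2\mid\cD\big]&\le(B^2-1)Q(q)+o_P(1).\label{eq:B2}
\end{align}
In particular, for $\hat z_\infty$ the percentile $\hat q(X)$ converges to $q(U)$ in mean square.
\end{theorem}

The limit depends on neither depth nor width. Equation \eqref{eq:q} makes no adjustment for unequal follow-up, and this has a strong consequence. In Theorem~\ref{thm:main}(ii), the design is given and our construction chooses a weak effect. At interpolation we can also fix an arbitrarily strong effect and choose the design.

\begin{theorem}[Follow-up can dictate the ranking]\label{thm:reverse}
Let $\eps>0$.
\begin{itemize}
\item[(a)] Fix any law of $U$, any hazard, and any measurable $g$ with $g(U)$ nonconstant. There is a censoring law for which, with probability tending to one,
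\[
P\{\hat z_\infty(X)>\hat z_\infty(X')\mid g(U)>g(U'),\ \cD\}\ge1-\eps .
\]
\item[(b)] For all $B\ge1$ and $\beta>0$, there are a design and a hazard, with $\eta$ taking the two values $0$ and $\beta$, for which every sequence of $B$-approximate interpolators has $P(D\ge1-\eps)\to1$.
\end{itemize}
\end{theorem}

Taking $g=-\eta$ in (a) reverses the true ranking. Part (b) shows that reversal does not depend on maximizing the margin exactly.

Finally, we consider the test loss on two new subjects,
\[
\cL_{\rm test}(z)=2\,\E\big[\delta\,\one\{Y\le Y'\}\log(1+e^{z(X')-z(X)})\mid\cD\big].
\]
A constant score has test loss at most $\log2$.

\begin{corollary}[Divergence of the test loss]\label{cor:loss}
Suppose $q(U)$ is nonconstant, as is the case in Theorem~\ref{thm:main}(i). There is $c>0$ such that, with probability tending to one, every positive multiple $z$ of $\hat z_\infty$ with $\cL(z)\le\eps<\log2$ satisfies
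\[
\cL_{\rm test}(z)\ge c\,n\log\frac1{e^\eps-1}.
\]
\end{corollary}

\begin{remark}
The proofs use the architecture only through Lemma~\ref{lem:budget} and homogeneity. The lemma also holds for $z=\langle\alpha,\Phi(u)\rangle+v^\top w$ with $M^2=\|\alpha\|^2+\|v\|^2$, provided $\|\Phi\|\le1$ and the functions $\langle\alpha,\Phi\rangle$ are dense in $L^2(P_U)$. The proof is the same, with the Rademacher bound $M/\sqrt n$. The dichotomy therefore also covers these convex fits, including ordinary ridge Cox regression with a dummy-coded categorical $U$.
\end{remark}

\subsection{Summary}

The table collects the conclusions. The ranking columns describe the worst case over hazards.

\begin{center}\small
\begin{tabular}{lccc}
\toprule
 & Ranking, $a\downarrow0$ & Ranking, $0<a\le\infty$ & Test loss at interpolation\\
\midrule
$C$ independent of $U$ & optimal & optimal & diverges\\
$C$ dependent on $U$ & optimal & reversed & diverges if $q$ is nonconstant\\
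\bottomrule
\end{tabular}
\end{center}

\section{Illustration}\label{sec:example}

\subsection{A two-arm trial}

Because the limit is explicit, it can be examined without simulation. The proof of Theorem~\ref{thm:interp} uses positivity only through the first inequality in \eqref{eq:c1}, so it also applies to deterministic follow-up times. If $C$ is a function of $U$, then $V\le F(C)$, with equality for censored subjects. Hence $\E[V\mid U]$ solves \eqref{eq:q}, and
\begin{equation}\label{eq:det}
P(\delta=0\mid U)\,F(C)\ \le\ q(U)=\E[V\mid U]\ \le\ F(C).
\end{equation}

Take two arms of equal size with exponential event times. Controls are followed until $\tau$, by which time $20\%$ have an event. Treated patients have any hazard ratio in $(0,1)$ and are followed until $\tau/2$. The event probabilities by $\tau/2$ are $x=1-\sqrt{0.8}$ for controls and some $x'<x$ for treated patients. By \eqref{eq:det},
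\[
q(\text{treated})\le F(\tau/2)=\frac{x+x'}{0.2+x'}\le\frac{2x}{0.2+x}<0.7,\qquad q(\text{control})\ge0.8 .
\]
Therefore $D(\hat z_\infty)\to1$ in probability, for every beneficial treatment.

\subsection{Discussion}

\noindent\textit{Source of the bias.} In a group with short follow-up, every observed event is early. The classical fit offsets this with the group's short exposure. An interpolator only needs censored subjects to lie on the correct side of earlier events, and its penalty for placing them there is not the likelihood's exposure term. Short follow-up is then read as high risk.

\noindent\textit{Dependence on the metric.} Under covariate-independent censoring, an interpolator has a diverging test loss and an optimal ranking at the same time. A high test loss of the kind reported by \citet{liu} is therefore not by itself evidence of poor discrimination.

\section{Future work}

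Our results concern global optimizers and constant-factor approximations of the maximum margin. Gradient flow on ReLU networks need not reach a global optimum \citep{vardi}, and its behavior remains to be determined. We also do not treat finite levels $a_n\to\infty$, or low-dimensional inputs where memorization comes from width alone. A further question is which discrete-time survival losses keep their robustness to censoring when they are overfitted.

\appendix
\section{Proofs}\label{app}

Almost surely, no observed event time equals another subject's observed time. We fix a version of the conditional law of $C$ given $U$ that satisfies Assumption~\ref{as:surv} at every $u$. We identify a function with its vector of values on the training sample when convenient.

\subsection{Proof of Lemma~\ref{lem:budget} (Memorization budget)}

\begin{proof}
\textbf{Step 1: Part (a).} The arithmetic-geometric mean inequality gives $\prod_l\|A_l\|_F\le M(\theta)$. Since $\|(U,0,1)\|\le\sqrt2$, the bound on $b_\theta$ follows. Let $A$ be the block of $A_1$ acting on $w$. As $\sigma$ is $1$-Lipschitz,
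\[
|z_\theta(u,w)-b_\theta(u)|\le\|Aw\|\prod_{l\ge2}\|A_l\|_F .
\]
Now use $\sum_i\|AW_i\|^2\le\|\Gamma\|\|A\|_F^2$ and $\E\|AW\|^2\le\|\E WW^\top\|\|A\|_F^2$.

\noindent\textbf{Step 2: Part (b).} Fix $\eps>0$. Two-layer ReLU networks are uniformly dense in the continuous functions on a ball \citep{leshno}, and their hidden units pass unchanged through identity layers. Hence there is a fixed depth-$L$ network $h(u)$ with $\E(f-h)^2<\eps^2$. Put $r_i'=r_i+f(U_i)-h(U_i)$. Then $|r_i'|\le K'$ for a constant $K'>0$, and $\|r'\|\le\|r\|+\eps\sqrt n$ with probability tending to one.

The vector $v=\sum_i(\Gamma^{-1}r')_iW_i$ satisfies $v^\top W_i=r_i'$ and $\|v\|^2\le(1+o_P(1))\|r'\|^2/\lambda_n$. Let $\kappa^2=\|v\|^2+K'^2$. A chain with one unit per layer, each layer of norm $\kappa^{1/L}$, computes $\sigma(v^\top w+K')$. This equals $r_i'+K'$ at $W_i$. Place the chain in parallel with $h$, which the widths allow for large $n$. The resulting network takes the values $f(U_i)+r_i+K'$, and $M(\theta)^{2/L}=\kappa^{2/L}+O(1)$. Since $\lambda_n/n\to0$, we get $\lambda_nM(\theta)^2/n\le\|r'\|^2/n+o_P(1)$. Finally, $\eps$ was arbitrary.

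\noindent\textbf{Step 3: Parts (c) and (d).} We use Theorem~1 of \citet{golowich}: on inputs of norm at most $R$, depth-$L$ ReLU networks with $\|A_l\|_F\le R_l$ have Rademacher complexity at most
\[
R\,(\sqrt{2L\log2}+1)\prod_lR_l\Big/\sqrt n .
\]
Layers can be rescaled to have equal norms. So the symmetric class $\{b_\theta:M(\theta)\le M\}$ has complexity $O(M/\sqrt n)$, and so does its enlargement by shifts $|t|\le3M$. Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{ledoux} give (c).

By the same two inequalities, (d) follows if the complexity of $\mathcal H_n$ tends to zero. For the functions $b_\theta+t$ it is $O(\lambda_n^{-1/2})$. For $\varphi\circ b_\theta$, we may assume by symmetry that $\varphi$ is nondecreasing. For $0<\eps<1$, the function $\varphi$ is uniformly within $\eps$ of
\[
\frac1\eps\int_{y-\eps}^y\varphi(s)\,ds=\varphi(-\infty)+\int\min\{1,(y-t)_+/\eps\}\,d\varphi(t).
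\]
At $y=b_\theta(u)$, this is a mixture of the constants $0$ and $1$ and of one fixed $\eps^{-1}$-Lipschitz function applied to $b_\theta-t$. For large $n$, shifts with $|t|>3M_n$ contribute only constants. The complexity is therefore at most $\eps+O(\eps^{-1}\lambda_n^{-1/2})$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pop} (Population solution)}

\begin{proof}
For $x\ge0$, let $\psi_a(x,\delta)$ be the unique solution $m$ of $m=\delta-xe^{am}$. It is continuous in $(a,x)$ and increasing in $\delta$. As $x$ increases from $0$ to $\infty$, it decreases strictly from $\delta$ to $-\infty$. Also $\delta-xe^a\le\psi_a(x,\delta)\le\delta$.

\noindent\textbf{Step 1: Existence.} Let $\mathcal K$ be the closed convex set of continuous nondecreasing functions on $[0,\tau]$ with $\Lambda(0)=0$ and $\Lambda(\tau)=1$. For $\Lambda\in\mathcal K$, by \eqref{eq:c1}, the function
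\[
y\mapsto\E[\psi_a(\Lambda(Y)e^y,\delta)\mid U=u]
\]
decreases strictly from a positive limit to $-\infty$. Let $f(u)$ be its root. The bounds on $\psi_a$ give $0\ge c_1-e^{f+a}$ and $0\le1+c_1\psi_a(e^f,0)$. Hence
\[
c_1e^{-a}\le e^{f(u)}\le c_1^{-1}e^{a/c_1}.
\]
Define $m=\psi_a(\Lambda(Y)e^{f(U)},\delta)$, define $S$ by \eqref{eq:system}, and put $\tilde\Lambda(t)=\E[\delta\one\{Y\le t\}/S(Y)]$. Uniformly over $\mathcal K$, the variable $m$ is bounded and $S$ lies between two positive constants.

The map $\Lambda\mapsto\tilde\Lambda/\tilde\Lambda(\tau)$ sends $\mathcal K$ into itself. It is continuous in the supremum norm, by convergence of the roots and dominated convergence. Its image is equicontinuous, because increments are bounded by a constant times those of the continuous function $F$. Schauder's theorem gives $\Lambda$ with $\tilde\Lambda=c\Lambda$. Now $\E[\tilde\Lambda(Y)e^{f+am}]=\E\delta$ by Fubini's theorem, and $\E[\Lambda(Y)e^{f+am}]=\E\delta$ because $\E m=0$. So $c=1$.

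\noindent\textbf{Step 2: Uniqueness.} For a bounded function $Z$ of $(U,Y,\delta)$, let $S_Z(t)=\E[e^Z\one\{Y\ge t\}]$ and $J(Z)=\E[\delta\{\log S_Z(Y)-Z\}]$. At a solution $Z=f+am$, the derivative of $J$ in a bounded direction $\Delta$ is $-\E[m\Delta]$.

Take a second solution $\tilde Z=\tilde f+a\tilde m$, and set $\Delta=\tilde Z-Z$ and $g(s)=J(Z+s\Delta)$. Since both residuals have conditional mean zero,
\[
g'(1)-g'(0)=-\E[(\tilde m-m)\Delta]=-a\,\E(\tilde m-m)^2\le0 .
\]
On the other hand, $g''(s)=\E[\delta v_s(Y)]$, where $v_s(t)$ is the variance of $\Delta$ under the law tilted by $e^{Z+s\Delta}\one\{Y\ge t\}$. Thus $g''=0$. Events occur at arbitrarily small times, so $\Delta$ is constant on $\{Y\ge t\}$ for arbitrarily small $t>0$. As $Y>0$, we get $\Delta=c$ almost surely. Conditioning on $U$ gives $\tilde f=f+c$. The function $S$ is multiplied by $e^c$, and hence $\Lambda$ by $e^{-c}$.

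For $a=0$, the pair $(\eta,\Lambda_0)$ is a solution, by the identity
\begin{equation}\label{eq:comp}
P(\delta=1,\,Y\in dt\mid U)=P(Y\ge t\mid U)\,e^{\eta(U)}\,d\Lambda_0(t).
\end{equation}

\noindent\textbf{Step 3: Continuity.} Along $(a_j,\eta_j)$, the conditional laws of $(Y,\delta)$ converge in total variation, and the bounds of Step~1 are uniform. By \eqref{eq:comp}, the increments of the solutions $\Lambda_j$ are bounded by a constant times those of $\Lambda_0$. So every subsequence has a further subsequence along which $\Lambda_j$ converges uniformly. Along it the roots converge pointwise, and the limit solves \eqref{eq:system} by dominated convergence. Step~2 identifies the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite} (Limit before interpolation)}

\begin{proof}
Write $f=f_a$ and $z_i^*=f(U_i)+am_i$. Let $\hat\theta$ be the fitted parameter, and put
\[
b=b_{\hat\theta},\qquad r_i=\hat z_a(X_i)-b(U_i),\qquad \nu=M(\hat\theta)\sqrt{\lambda_n/n}.
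\]
Lemma~\ref{lem:budget}(a) gives $\|r\|^2\le(1+o_P(1))n\nu^2$.

\noindent\textbf{Step 1: Comparison with the population solution.} The loss is invariant under shifts. By optimality and Lemma~\ref{lem:budget}(b),
\begin{equation}\label{eq:upper}
\cL(\hat z_a)+\frac{n\nu^2}{2a}\le\cL(z^*)+\frac a2\|m\|^2+o_P(n).
\end{equation}

\noindent\textbf{Step 2: Linearization.} The vector $\hat m=-\nabla\cL(z^*)$ has entries $\hat m_i=\delta_i-\hat\Lambda(Y_i)e^{z_i^*}$, where
\[
\hat\Lambda(t)=\frac1n\sum_j\frac{\delta_j\one\{Y_j\le t\}}{\hat S(Y_j)},\qquad
\hat S(t)=\frac1n\sum_je^{z_j^*}\one\{Y_j\ge t\}.
\]
Averages of bounded i.i.d.\ weights over half-lines converge uniformly at rate $n^{-1/2}$. Apply this to the weights $e^{z_j^*}$ and $\delta_j/S(Y_j)$, recalling that $S$ is bounded away from zero. We obtain $\|\hat\Lambda-\Lambda\|_\infty=O_P(n^{-1/2})$, and so $\max_i|\hat m_i-m_i|=O_P(n^{-1/2})$. Together with $\E[m\mid U]=0$, Lemma~\ref{lem:budget}(a), (c) and homogeneity, this gives
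\begin{gather*}
\langle\hat m,z^*\rangle=a\|m\|^2+o_P(n),\qquad
\langle\hat m,r\rangle=\langle m,r\rangle+o_P(n)\nu,\\
\langle\hat m,b\rangle=O_P(\sqrt n)M(\hat\theta)=o_P(n)\nu .
\end{gather*}
Let $d=b+r-z^*$ and $\Delta_n=\cL(z^*+d)-\cL(z^*)+\langle\hat m,d\rangle$. By convexity $\Delta_n\ge0$, and
\begin{equation}\label{eq:lin}
\cL(\hat z_a)-\cL(z^*)=\Delta_n-\langle m,r\rangle+a\|m\|^2+o_P(n)(1+\nu).
\end{equation}
Substituting into \eqref{eq:upper},
\[
\Delta_n+\frac{n\nu^2}{2a}-\langle m,r\rangle+\frac a2\|m\|^2\le o_P(n)(1+\nu).
\]
Since $\langle m,r\rangle=O_P(n)\nu$, this forces $\nu=O_P(1)$. Then $n\nu^2\ge\|r\|^2-o_P(n)$, and completing the square yields
\begin{equation}\label{eq:square}
\Delta_n+\frac1{2a}\|r-am\|^2=o_P(n).
\end{equation}

\noindent\textbf{Step 3: A small remainder forces a constant shift.} For an event $i$ and $j\in\cR_i$, let $p_{ij}=e^{z_j^*}/\sum_{l\in\cR_i}e^{z_l^*}$. As $z^*$ is bounded, $p_{ij}\ge c/n$ for a constant $c>0$. Put $\bar d_i=\sum_{j\in\cR_i}p_{ij}d_j$ and $\chi(y)=e^y-1-y\ge\frac13\min(y^2,1)$. Then
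\[
\Delta_n=\sum_{i:\delta_i=1}\log\Big\{1+\sum_{j\in\cR_i}p_{ij}\,\chi(d_j-\bar d_i)\Big\}.
\]
Fix $t\in(0,\tau)$. The number of events before $t$ is of order $n$, so by \eqref{eq:square} one of their terms is $o_P(1)$. For that event $i$,
\[
\frac1n\sum_{j:Y_j\ge t}\min\{(d_j-\bar d_i)^2,1\}=o_P(1).
\]
Now $P(Y<t)\to0$ as $t\downarrow0$, and $d=(b-f)+(r-am)$. Using \eqref{eq:square} again,
\[
\min_{c'}\frac1n\sum_j\min\{|b(U_j)-f(U_j)-c'|,1\}=o_P(1).
\]
A minimizer $\hat c$ can be chosen with $|\hat c|\le\sqrt2M(\hat\theta)+\|f\|_\infty$. Since $\nu=O_P(1)$, Lemma~\ref{lem:budget}(d) transfers the last display to the population. By Lemma~\ref{lem:budget}(a) and Assumption~\ref{as:weak}, $\E[\{\hat z_a(X)-b(U)\}^2\mid\cD]=o_P(1)$. This proves the first claim.

\noindent\textbf{Step 4: Training loss.} By \eqref{eq:lin} and \eqref{eq:square}, $\cL(\hat z_a)=\cL(z^*)+o_P(n)$. By convexity,
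\[
\cL(\eta)\ge\cL(z^*)-\langle\hat m,\eta-z^*\rangle=\cL(z^*)+na\,\E m^2+o_P(n).
\]
Finally, $m<0$ for subjects censored at $\tau$, so $\E m^2>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp} (Limit at interpolation)}

\begin{proof}
Let $\hat V_i=N^{-1}\#\{j:\delta_j=1,\ Y_j\le Y_i\}$. By the Glivenko--Cantelli theorem, $\max_i|\hat V_i-V_i|\to0$ in probability.

\noindent\textbf{Step 1: Construction of an interpolator.} Set $s_i=\hat V_i$ for events and $s_i=\max\{\hat V_i+1/N,\ q(U_i)\}$ for censored subjects. The scores $-s_i$ have margin at least $1/N$. Uniformly in $i$,
\[
s_i-q(U_i)=\rho_{\delta_i}(V_i-q(U_i))+o_P(1).
\]
By Lemma~\ref{lem:budget}(b) with $f=-q$, some network has margin at least $1/N$ and $\lambda_nM^2/n\le Q(q)+o_P(1)$. In particular $P(\gamma^*>0)\to1$.

Rescale a $B$-approximate interpolator $\theta$ so that $\gamma(\theta)=1/N$. This does not change $\hat q$, and comparison with the network just constructed gives
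\begin{equation}\label{eq:size}
\lambda_nM(\theta)^2/n\le B^2Q(q)+o_P(1).
\end{equation}

\noindent\textbf{Step 2: Contraction onto ranks.} We use the correspondence between margins and Lipschitz transformations, as in \citet{vanbelle}. In order of time, the event scores satisfy $z_{(1)}>\dots>z_{(N)}$, with gaps at least $1/N$. Let $\varphi$ interpolate the points $(z_{(j)},j/N)$ linearly and be constant outside their range. Then $\varphi$ is nonincreasing and $1$-Lipschitz, takes values in $[0,1]$, and satisfies $|\hat q-\varphi\circ z_\theta|\le1/N$.

For events, $\varphi(z_\theta(X_i))=\hat V_i$. For censored subjects, $\varphi(z_\theta(X_i))\ge\hat V_i$. So with $h=\varphi\circ b_\theta$, in both cases
\[
|\rho_{\delta_i}(\hat V_i-h(U_i))|\le|\varphi(z_\theta(X_i))-h(U_i)|\le|z_\theta(X_i)-b_\theta(U_i)| .
\]
By Lemma~\ref{lem:budget}(a) and \eqref{eq:size},
\[
\frac1n\sum_i\rho_{\delta_i}(V_i-h(U_i))^2\le B^2Q(q)+o_P(1).
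\]

\noindent\textbf{Step 3: Passage to the population.} Apply Lemma~\ref{lem:budget}(d) to the loss $\rho_\delta(V-y)^2$, with $y$ clipped to $[0,1]$. This gives $Q(h)\le B^2Q(q)+o_P(1)$. Moreover,
\[
\E[\{\hat q(X)-h(U)\}^2\mid\cD]\le2N^{-2}+2\|\E WW^\top\|M(\theta)^2=o_P(1),
\]
which proves \eqref{eq:B1}. Since $W$ is independent of $(U,Y,\delta)$, the function $y\mapsto\E[\rho_\delta(V-y)^2\mid X]$ is minimized at $q(U)$. It is $2c_1$-strongly convex by \eqref{eq:c1}. Hence \eqref{eq:B1} implies \eqref{eq:B2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Characterization of benign overfitting)}

\begin{proof}
The percentile $\hat q$ is a nonincreasing function of the score. Theorems~\ref{thm:finite} and~\ref{thm:interp} therefore give, for every $a\in(0,\infty]$,
\begin{equation}\label{eq:order}
P\{f_a(U)>f_a(U'),\ \hat z_a(X)\le\hat z_a(X')\mid\cD\}\xrightarrow{P}0 .
\end{equation}
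It remains to compare the orders induced by $f_a$ and $\eta$. Part (iii) follows at once, because $f_a$ converges pointwise to $\eta$ plus a constant as $a\downarrow0$, by Lemma~\ref{lem:pop}.

\noindent\textbf{Step 1: Independent censoring preserves the order.} Suppose $C$ is independent of $U$. Write $T=\Lambda_0^{-1}(\xi e^{-\eta(U)})$, where $\xi$ is standard exponential and $\xi,C,U$ are independent. Define
\[
\Psi(t,c,y)=\begin{cases}
\psi_a\big(\Lambda(t\wedge c)e^y,\ \one\{t\le c\}\big),&a<\infty,\\[2pt]
-\rho_{\one\{t\le c\}}\big(F(t\wedge c)+y\big),&a=\infty .
\end{cases}
\]
Both $F$ and $\Lambda$ increase strictly on $[0,\tau]$. Hence $\Psi$ decreases strictly in $t$ on $(0,c]$. For $t>c$ it is constant and no larger than its value at $t=c$. It follows that
\[
(s,y)\mapsto\E\,\Psi\big(\Lambda_0^{-1}(\xi e^{-s}),C,y\big)
\]
increases strictly in $s$. It also decreases strictly in $y$. By independence, $f_a(u)$ is its root in $y$ at $s=\eta(u)$. So $f_a$ is a strictly increasing function of $\eta$, and \eqref{eq:order} proves (i).

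\noindent\textbf{Step 2: Reduction of (ii) to the null model.} Suppose there is a baseline $\Lambda_0$ for which the limit $f_a$ under $\eta=0$ is nonconstant. Call this bounded function $f^\circ$. Let $f^{(j)}$ be the limit under $\eta_j=-f^\circ/j$.

Then $f^{(j)}\to f^\circ$ pointwise. For finite $a$ this is Lemma~\ref{lem:pop}. For $a=\infty$, the conditional laws of $(Y,\delta)$ converge in total variation and $F$ converges uniformly, so the roots of \eqref{eq:q} converge.

The event $\{\eta_j(U)>\eta_j(U')\}$ equals $\{f^\circ(U)<f^\circ(U')\}$ for every $j$. Hence
\[
P\{f^{(j)}(U)<f^{(j)}(U')\mid\eta_j(U)>\eta_j(U')\}\to1 .
\]
Fixing a large $j$ and applying \eqref{eq:order} proves (ii).

To find such a baseline, let $\eta=0$ from now on, so that $T$ is independent of $(U,C)$. Since $C$ is not independent of $U$, there is $t_0\in(0,\tau)$ with $P(C=t_0)=0$ such that
\[
G=P(C>t_0\mid U)
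\]
is nonconstant. Indeed, otherwise the conditional distribution function of $C$ would be deterministic on a countable dense set, and hence everywhere. Put $\bar G=\E G>0$. Choose continuous, strictly increasing distribution functions $H_j$ on $[0,\tau]$ that converge weakly to the law with mass $1/2$ at $0$ and mass $1/2$ at $t_0$.

\noindent\textbf{Step 3: The null limit is nonconstant for $a=\infty$.} Choose the baseline so that $P(T\le t)=H_j(t)/2$ on $[0,\tau]$. Couple these models by $T=H_j^{-1}(2\zeta)$ for $\zeta\le1/2$ and $T>\tau$ otherwise, with $\zeta$ uniform on $(0,1)$. As $j\to\infty$, we have $T\to0$ on $\{\zeta<1/4\}$ and $T\to t_0$ on $\{1/4<\zeta<1/2\}$. Also $F(t)$ is proportional to $\int_0^tP(C\ge s)\,dH_j(s)$. So $(\delta,V)$ converges almost surely. With $\alpha=1/(1+\bar G)<1$, its limit has the following law given $U$.

\begin{center}
\begin{tabular}{lccc}
\toprule
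 & Probability & $\delta$ & $V$\\
\midrule
Event near $0$ & $1/4$ & $1$ & uniform on $[0,\alpha]$\\
Censored before $t_0$ & $3(1-G)/4$ & $0$ & $\alpha$\\
Event near $t_0$ & $G/4$ & $1$ & uniform on $[\alpha,1]$\\
Censored after $t_0$ & $G/2$ & $0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Suppose $q$ were constant for every $j$. Along a subsequence these constants converge to some $y\in[0,1]$, and \eqref{eq:q} gives, almost surely,
\[
\frac14\Big(\frac\alpha2-y\Big)+\frac{3(1-G)}4(\alpha-y)_++\frac G4\Big(\frac{1+\alpha}2-y\Big)+\frac G2(1-y)=0 .
\]
The left side is affine in $G$, and $G$ is nonconstant, so it vanishes identically in $G$. Setting $G=0$ gives $y=7\alpha/8$. Setting $G=1$ gives $y=\alpha/4+5/8$. Together these force $\alpha=1$, a contradiction.

\noindent\textbf{Step 4: A rare-event expansion for $0<a<\infty$.} Fix $H=H_j$ and let $\Lambda_0=\eps H$ on $[0,\tau]$. Suppose $f_a$ is constant along a sequence $\eps\downarrow0$, and renormalize so that $f=0$. By \eqref{eq:system} and \eqref{eq:comp},
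\begin{equation}\label{eq:null}
m=\delta-\Lambda(Y)e^{am},\qquad d\Lambda(t)=\frac{\eps\,dH(t)}{\E[e^{am}\mid Y\ge t]} .
\end{equation}
All error terms below are uniform in time.

First, $\E[\Lambda(Y)e^{am}]=\E\delta=O(\eps)$. Censoring at $\tau$ has probability bounded away from zero, and on that event $m$ is a constant $m_\tau$. So $-m_\tau=\Lambda(\tau)e^{am_\tau}=O(\eps)$, and hence $\Lambda(\tau)=O(\eps)$. As $m\le1$, we get $m=\delta+O(\eps)$. Then \eqref{eq:null} gives $\Lambda=\eps H+O(\eps^2)$, and therefore
\[
e^{am}=\begin{cases}e^a+O(\eps),&\delta=1,\\ 1-a\eps H(C)+O(\eps^2),&\delta=0.\end{cases}
\]
Let $\mu(t)=\E[H(C)\mid C\ge t]$. Since $P(\delta=1\mid Y\ge t)=\eps\{\mu(t)-H(t)\}+O(\eps^2)$,
\[
\E[e^{am}\mid Y\ge t]=1+\eps\{(e^a-1-a)\mu(t)-(e^a-1)H(t)\}+O(\eps^2).
\]
Inserting this into \eqref{eq:null} and integrating,
\[
\Lambda(c)=\eps H(c)-\eps^2\Big\{(e^a-1-a)\int_0^c\mu\,dH-\frac{e^a-1}2H(c)^2\Big\}+O(\eps^3).
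\]
Write $x=\eps H(c)$. Averaging $m$ over $T$, with $C=c$ fixed, gives
\begin{align*}
\E[m\mid C=c]&=\Big(x-\frac{x^2}2\Big)-e^a\frac{x^2}2-(1-x)(1-ax)\Lambda(c)+O(\eps^3)\\
&=\eps^2(e^a-1-a)\Big\{\int_0^c\mu\,dH-H(c)^2\Big\}+O(\eps^3).
\end{align*}
In the first line, the three terms come from $\delta$, from $\Lambda(Y)e^{am}$ on events, and from $\Lambda(Y)e^{am}$ on censored subjects. The residual $m$ is a function of $(T,C)$, and $T$ is independent of $(U,C)$. Since $e^a-1-a>0$, the equation $\E[m\mid U]=0$ forces
\begin{equation}\label{eq:forced}
\E\Big[\int_0^C\mu\,dH-H(C)^2\ \Big|\ U\Big]=0\quad\text{almost surely.}
\end{equation}

\noindent\textbf{Step 5: The identity fails for large $j$.} Almost surely, $H_j(C)\to\frac12+\frac12\one\{C>t_0\}$. Because $P(C\ge t)$ is bounded away from zero on $[0,\tau]$, the corresponding functions $\mu$ converge uniformly to
\[
t\mapsto\tfrac12+\tfrac12P(C>t_0\mid C\ge t).
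\]
This limit is continuous at $0$ and $t_0$, with values $(1+\bar G)/2$ and $1$. Hence the variable inside \eqref{eq:forced} converges boundedly to $\bar G/4$ on $\{C<t_0\}$ and to $(\bar G-1)/4$ on $\{C>t_0\}$. Its conditional mean converges to $(\bar G-G)/4$, which is not almost surely zero. So \eqref{eq:forced} fails for some $j$. For that $j$ and small $\eps$, the null limit is nonconstant. By Step~2, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reverse} (Follow-up can dictate the ranking)}

\begin{proof}
We construct designs in which $C$ is a function of $U$ taking finitely many values. To satisfy Assumption~\ref{as:surv}, we then replace $C$ by $\tau$ independently with a small probability. As this probability tends to zero, the conditional laws of $(Y,\delta)$ converge in total variation, $F$ converges uniformly, and $q$ converges pointwise. All strict inequalities below therefore survive the replacement, up to sets of arbitrarily small probability.

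\noindent\textbf{Step 1: Part (a).} Partition the values of $g(U)$ into $K$ intervals of positive probability, numbered from the highest to the lowest. Make the partition fine enough that, given $g(U)>g(U')$, the two values lie in different intervals with probability greater than $1-\eps/2$. Let $\pi=\inf_uP(T>\tau\mid U=u)>0$. Set $t_K=\tau$, and recursively choose $0<t_{j-1}<t_j$ with
\[
P(T\le t_{j-1})<\pi\,P(T\le t_j,\ g(U)\text{ lies in interval }K).
\]
Let $C=t_j$ on interval $j$. Then $F(t_{j-1})<\pi F(t_j)$. By \eqref{eq:det}, $q\in[\pi F(t_j),F(t_j)]$ on interval $j$. These ranges are disjoint and increase with $j$, so \eqref{eq:order} proves (a).

\noindent\textbf{Step 2: The design for part (b).} Let $U$ take the values $j/K$ for $j=1,\dots,K$, which we call strata. Set $\Lambda_0(t)=t$, $\eta_j=\beta\one\{j=K\}$, and
\[
P(U=j/K)\propto\xi^je^{-\eta_j},\qquad C=t_j=\xi^{K+1-j}\ \text{ on stratum }j,\qquad\tau=\xi .
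\]
As $\xi\downarrow0$, each stratum supplies a fraction $1/K+o(1)$ of the events. All but a vanishing fraction of the events of stratum $j$ occur in $(t_{j-1},t_j]$, where $t_0=0$. Hence $F(t_j)\to j/K$.

The function $h(j/K)=F(t_j)$ has zero residual on censored subjects, so $Q(h)\le\{K^{-2}+o(1)\}P(\delta=1)$. For small $\xi$ and all $j$, we thus have
\begin{gather*}
Q(q)<\frac{2P(\delta=1)}{K^2},\qquad P(U=j/K\mid\delta=1)>\frac1{2K},\qquad P(U=1/K)>1-\frac1K,\\
P\big(|V-j/K|\ge2/K\ \big|\ \delta=1,\ U=j/K\big)<\frac1K .
\end{gather*}

\noindent\textbf{Step 3: Every approximate interpolator reverses the strata.} Restricting \eqref{eq:B1} to the events of stratum $j$ gives
\[
\E[\{V-\hat q(X)\}^2\mid\delta=1,\ U=j/K,\ \cD]\le4B^2/K+o_P(1).
\]
Within a stratum, $X$ is independent of $\delta$. By Markov's inequality, for $K\ge16$,
\[
P\{|\hat q(X)-j/K|>1/4\mid U=j/K,\ \cD\}\le(256B^2+1)/K+o_P(1).
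\]
Given $\eta(U)>\eta(U')$, the first subject is in stratum $K$, and the second is in stratum $1$ with probability at least $1-1/K$. So $\hat q(X)>\hat q(X')$ with conditional probability $1-O(B^2/K)-o_P(1)$. This inequality implies $z(X)<z(X')$. Taking $K$ large proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss} (Divergence of the test loss)}

\begin{proof}
By \eqref{eq:margin}, the margin $\gamma$ of $z$ is at least $\log\{1/(e^\eps-1)\}>0$. Since $q$ is nonconstant and \eqref{eq:c1} holds, there is $s>0$ for which the event
\[
\{\delta=1,\ Y'=\tau,\ q(U)>q(U')+2s\}
\]
has positive probability. By Theorem~\ref{thm:interp}, $\hat q(X)>\hat q(X')+s$ on this event, outside a set of conditional probability $o_P(1)$. In that case at least $sN$ event scores lie in $[z(X),z(X'))$, so $z(X')-z(X)\ge(sN-1)\gamma$. The claim follows from $\log(1+e^y)\ge y_+$ and $N/n\to P(\delta=1)>0$.
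\end{proof}

\end{document}
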